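\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\vec\varepsilon}
\begin{document}
\title{{\bf Spurious Fixed Points of a Hopfield Network Trained on a Standard with Gaussian Distortions (exact threshold)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hopfield network of $n$ neurons is trained by the Hebb rule on $p$ copies of one standard. Every coordinate of every copy carries an independent Gaussian distortion of size $x$. For each fixed $x>0$ and $p/n\to\alpha\in(0,\infty)$ we find the exact threshold $\alpha_c(x)$ at which spurious fixed points disappear. With probability tending to one, above the threshold the standard and its negative are the only fixed points. Below it there are exponentially many others, and we find their growth rate.
\end{abstract}

We consider a network of $n$ neurons whose memorized patterns are the rows of the $(p\times n)$-matrix
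$${\bf S}=\begin{pmatrix}
1-xg_{11}&1-xg_{12}&\ldots&1-xg_{1n}\\
\vdots&\vdots&\ddots&\vdots\\
1-xg_{p1}&1-xg_{p2}&\ldots&1-xg_{pn}\end{pmatrix}.$$
Here $x>0$, and the $g_{li}$ are independent standard normal variables. The connections are given by the Hebb rule: $J_{ij}=({\bf S}^T{\bf S})_{ij}$ for $i\ne j$, and $J_{ii}=0$. A configuration $\sigma\in\{\pm1\}^n$ is a {\it fixed point} if $\sigma_i\sum_jJ_{ij}\sigma_j\ge0$ for all $i$. Each pattern is a noisy copy of the {\it standard}
$$\eps=(1,1,\ldots,1),$$
and we call a fixed point {\it spurious} if it differs from $\pm\eps$.

Our question is this: {\it for a given size of the distortions, how many times must the standard be shown before the network remembers it and nothing else?}

The dependence of the whole set of fixed points on the distortion is the problem posed by Litinsky [1]. He solved it when each showing distorts its own single coordinate by one and the same amount. The symmetry of the patterns then reduces the problem to $p+1$ classes of configurations. When all the coordinates are distorted at random, only the law of the patterns is symmetric, and no such reduction is available.

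Learning from random examples has been studied by statistical mechanics and by signal-to-noise estimates [2--4]. These works ask when the standard can be retrieved, and they do not locate the point at which the other fixed points vanish. The calculation of the {\it mean} number of fixed points of a Hebb network goes back to Gardner [5]; see also [6]. Formula (1) below is of that kind. A mean value gives only an upper bound, and the difficulty is to show that the bound is attained all the way to the threshold.

The closest rigorous results are those of Minzer, Sah and Sawhney [7] and of Dandi, Gamarnik and Zdeborov\'a [8]. They found the greatest stability margin of a configuration when the connections are independent. In both works the key inequality for the second moment is checked by computer. Hebb connections are dependent, and a different inequality is needed for every value of $p/n$. We prove all these inequalities at once, without a computer. The constant of [7,8] reappears in the limit $x\to\infty$.

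Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $m(t)=\varphi(t)/\Phi(t)$. For $b,\alpha,c>0$ put
$$W(b)=\min_{s\in\mathbb R}\Big[\frac{(s-b)^2}2+\ln\Phi(s)\Big],$$
\begin{equation}
\Psi(\alpha,c)=\ln2+\max_{r>\sqrt{c\alpha}}\Big[\frac\alpha2\ln\frac{er^2}\alpha-\frac{r^2}2+W\Big(r-\frac{c\alpha}r\Big)\Big].\tag{1}
\end{equation}

{\bf Theorem.} {\it Fix $x>0$ and put $c=1+x^{-2}$. The equation $\Psi(\alpha,c)=0$ has a unique root $\alpha=\alpha_c(x)>0$. Let $n\to\infty$ and $p/n\to\alpha\in(0,\infty)$, and let $N$ be the number of spurious fixed points.

{\rm(a)} With probability tending to one, $\pm\eps$ are fixed points and every spurious fixed point satisfies $|(\sigma,\eps\,)|\le C\sqrt n$, where $C=C(\alpha,x)$.

{\rm(b)} If $\alpha>\alpha_c(x)$, then $N=0$ with probability tending to one.

{\rm(c)} If $\alpha<\alpha_c(x)$, then $\frac1n\ln N\to\Psi(\alpha,c)>0$ in probability.

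{\rm(d)} The function $\alpha_c$ is continuous and strictly increasing, and
$$\alpha_c(x)\sim\frac2{\pi e}\,e^{-2/x^2}\quad(x\to0),\qquad \alpha_c(x)\sim h_*^2x^4\quad(x\to\infty).$$
Here $h_*=m(s_*)-s_*\approx0.351$, and $s_*$ is the root of $\ln(2\Phi(s))=m(s)^2/2$.}

\medskip
Lemma 1 below describes the maximum in (1). Lemmas 2 and 3 give the main inequality. Lemmas 4 and 5 estimate the first two moments of the number of stable configurations, and Lemma 6 turns a positive probability into a probability close to one. The letters $C$ and $\delta$ denote positive constants that may change from line to line. They do not depend on $n$ and can be chosen locally uniformly in $(\alpha,c)$.

We use the following standard properties of $m$ [9]. It is convex, its derivative $m'(t)=-m(t)(t+m(t))$ lies in $(-1,0)$, and $t+m(t)$ increases from $0$ to $\infty$. Since $m(0)^2=2/\pi$ and $m(0.51)=0.504\ldots$, convexity gives
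\begin{equation}
1/2\le-m'(t)\le2/\pi\qquad(0\le t\le0.51).\tag{2}
\end{equation}
The minimum in $W(b)$ is attained where $s+m(s)=b$. Hence $W(b)=m(s)^2/2+\ln\Phi(s)$ and $W'(b)=m(s)$, so $W$ is smooth, increasing and concave. The trial values $s=b$ and $s=-1/b$ show that $W\le0$ and $W(0+)=-\infty$. The bracket in (1) therefore has a negative second derivative in $r$ and a unique interior maximum, which depends smoothly on $(\alpha,c)$.

From now on $r$ is this point of maximum, and
$$\kappa=\frac{c\alpha}r,\quad s+m(s)=r-\kappa,\quad m=m(s),\quad\mu=\kappa+s,\quad L=\ln(2\Phi(s)).$$

{\bf Lemma 1.} {\it We have $\mu>0$ and
\begin{equation}
r=\mu+m,\qquad\alpha=\mu^2+ms,\qquad\Psi=L+\frac\alpha2\ln\frac{er^2}\alpha-\frac{\mu^2}2-\mu m.\tag{3}
\end{equation}
If $c>1$ and $\Psi\ge0$, then
\begin{equation}
0<s<m,\qquad s<0.51,\qquad\mu(m-s)>2ms,\qquad\mu>2s.\tag{4}
\end{equation}
For $c=1+x^{-2}$ the function $\Psi(\cdot,c)$ is positive below a unique root $\alpha_c(x)$ and negative above it, and part {\rm(d)} of the Theorem holds.}

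{\bf Proof.} Stationarity in $r$ reads $\alpha=\mu r-m\kappa$. This gives $\mu>0$ and (3). Suppose that $s\le0$. Then $L\le0$ and $\alpha\le\mu^2<r^2$, so
$$\frac\alpha2\ln\frac{er^2}\alpha\le\frac{\mu^2}2+\mu^2\ln\frac r\mu<\frac{\mu^2}2+\mu m,$$
and $\Psi<0$. Thus $\Psi\ge0$ implies $s>0$, and then $L=\int_0^sm(t)\,dt>ms$. The rest of (4) follows from $m(0.51)<0.51$ and the identity
\begin{equation}
(c-1)\alpha=\kappa r-\alpha=\mu(m-s)-2ms.\tag{5}
\end{equation}

Differentiating (1) gives
$$\partial_c\Psi=-m\alpha/r<0,\qquad\alpha\,\partial_\alpha\Psi=\Psi-L+ms/2.$$
So $\partial_\alpha\Psi<0$ at every zero of $\Psi$. The trial value $r=m(0)$ gives $\Psi\ge\frac\alpha2\ln\frac1\alpha-O(\alpha)>0$ for small $\alpha$. For $c>1$, the bound $W\le0$ gives $\Psi\le\ln2-\frac\alpha2(c-1-\ln c)$. Hence the root exists, is unique, increases continuously with $x$, and tends to $0$ as $x\to0$.

If $c=1$, then $\alpha=\kappa r$ and $sr=m\kappa$, so $s>0$ and
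$$\frac\alpha2\ln\frac{r^2}\alpha=\frac{\kappa r}2\ln\frac r\kappa\ge\kappa r\,\frac{r-\kappa}{r+\kappa}=m\kappa.$$
By (3), $\Psi(\alpha,1)\ge L-ms/2>0$ for every $\alpha$. Hence $\alpha_c\to\infty$ as $x\to\infty$.

Now let $\alpha=\alpha_c$. As $\alpha\to0$ we have $\mu,s\to0$ and $r^2\to2/\pi$. The equation $\Psi=0$ gives $\mu=O(\alpha\ln\frac1\alpha)$. So $\mu^2=o(\alpha)$, $L\sim ms\sim\alpha$, and $\mu m=\frac\alpha2(3+\ln\frac2{\pi\alpha}+o(1))$. Then (5) becomes $2x^{-2}=\ln\frac2{\pi e\alpha}+o(1)$. As $\alpha\to\infty$ we have $\mu\sim\sqrt\alpha$, and (3) gives $\Psi=L-m^2/2+o(1)$. Since $L-m^2/2$ increases with $s$, we get $s\to s_*$. Then (5) becomes $x^{-2}\sim h_*/\sqrt\alpha$. $\Box$

\medskip
We turn to the main inequality. {\it In Lemmas 2 and 3 we assume that $c>1$ and $\Psi(\alpha,c)>0$.} For independent standard normal $Z,Z'$ and $0<\omega<1$ let
$$F_\omega(t)=\Pr\big(\sqrt\omega\,Z-\sqrt{1-\omega}\,|Z'|\ge-t\big).$$
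This is the distribution function of the larger of two standard normal variables with correlation $2\omega-1$. Its derivative $2\varphi(t)\Phi\big(t\sqrt{(1-\omega)/\omega}\big)$ is log-concave, so $F_\omega$ is log-concave too.

For an angle $0<\theta\le\pi/2$ put
$$\omega_1=\cos^2\frac\theta2,\quad\omega_2=\sin^2\frac\theta2,\quad\tau=\tan\frac\theta2,\quad v=1-\tau,\quad s_1=s,\quad s_2=\tau s,$$
and write $F_j=F_{\omega_j}$. Differentiation in $t$ proves the identity
$$F_1(t)+F_2(\tau t)=2\Phi(t)\Phi(\tau t),$$
which is a form of an identity of Owen [10]. We shall replace $\ln F_1$ and $\ln F_2$ by their tangents at the two points $s_1,s_2$ that it links. Put
\begin{equation}
P_j=\frac{F_j(s_j)}{2\Phi(s_1)\Phi(s_2)}.\quad\text{Then}\quad P_1+P_2=1,\quad(\ln F_j)'(s_j)=\frac{m(s_j)}{P_j}.\tag{6}
\end{equation}

{\bf Lemma 2.} {\it With $\chi=1-2/\pi$ we have}
$$\frac\theta\pi\le P_2\le\frac\tau{1+\tau},\qquad\tau\le\frac{\omega_2}{P_2}\le1-\chi v.$$

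{\bf Proof.} Let $s_0=s/\cos(\theta/2)\le\sqrt2s$, and let $\vartheta$ be the polar angle of the point $(Z+s_0,Z')$. Then
$$F_2(s_2)=\Pr(|\vartheta|\le\theta/2),\qquad F_1(s_1)=\Pr(|\vartheta|\le(\pi-\theta)/2).$$
Put $M(t)=1/m(t)=\int_0^\infty e^{ut-u^2/2}du$. The density of $\vartheta$ is proportional to $M'(t)=1+tM(t)$ at $t=s_0\cos\vartheta$. It decreases with $|\vartheta|$, so $P_2\ge\theta/\pi$.

The same density divided by $\cos\vartheta$ is proportional to the convex function $f(t)=1/t+M(t)$. We have $M(\sqrt2s)\le e^{s^2/2}(M(s)+(\sqrt2-1)s)$, while (4) gives $sM(s)<1$ and $s<0.51$. Hence
$$s\big(M(\sqrt2s)-M(s)\big)\le e^{s^2/2}\big(1+(\sqrt2-1)s^2\big)-1<0.27<1-1/\sqrt2,$$
that is, $f(\sqrt2s)<f(s)$. By convexity $f\le f(s)$ on $[s,s_0]$ and $f\ge f(s)$ on $(0,s]$. These intervals correspond to $|\vartheta|\le\theta/2$ and to $\theta/2\le|\vartheta|<\pi/2$. Averaging $f$ with the weight $\cos\vartheta$ gives $P_2/\sin(\theta/2)\le P_1/\cos(\theta/2)$. So $P_2\le\tau/(1+\tau)$, and $\omega_2/P_2\ge\tau(1+\tau)/(1+\tau^2)\ge\tau$.

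Finally, $\pi\omega_2/\theta$ equals $1$ at $\tau=1$, and
$$\frac{d\ln(\omega_2/\theta)}{d\ln\tau}=1+\cos\theta-\frac{\sin\theta}\theta=1-\frac1\theta\int_0^\theta t\sin t\,dt\ge\chi.$$
Therefore $\omega_2/P_2\le\pi\omega_2/\theta\le\tau^\chi\le1-\chi v$. $\Box$

\medskip
Let $a_1,a_2>0$ and $a_1+a_2=1$. These will be the fractions of neurons on which two configurations agree and disagree. Put
$$y_j=\frac{\omega_j}{a_j},\qquad\beta_j=m-\frac{a_j}{P_j}m(s_j),\qquad\mu_j=y_j(\mu+\beta_j).$$
By (6) and concavity,
\begin{equation}
\ln F_j(\mu_j-\kappa)\le\ell_j:=\ln F_j(s_j)+\frac{m(s_j)}{P_j}(\mu_j-\kappa-s_j).\tag{7}
\end{equation}
With $H=-\sum_ja_j\ln a_j$ and $\Lambda=-\mu r+\mu^2/2+\ln\Phi(s)$, define
\begin{equation}
\Delta=H-\ln2-2\Lambda+\sum_{j=1}^2\Big[\frac\alpha2\ln y_j-r\mu_j+\frac{\mu_j^2}{2y_j}+a_j\ell_j\Big].\tag{8}
\end{equation}

{\bf Lemma 3.} {\it For all $0<a_1<1$ and $0<\theta\le\pi/2$,}
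$$\Delta\le-\delta\big[(a_1-1/2)^2+(\theta-\pi/2)^2\big].$$

{\bf Proof.} We first rewrite (8). Put $w=s-s_2=sv$ and
$$A(y)=y-1-\ln y,\qquad Q(y,\beta)=-\frac{\mu^2}2A(y)+\mu\beta(1-y)-\frac{y\beta^2}2,$$
$$K(t)=\ln\frac{\Phi(s)}{\Phi(s-t)}-mt,\qquad D=\sum_ja_j\ln\frac{a_j}{P_j}.$$
Write $y=y_2$, $\beta=\beta_2$, $K=K(w)$ and $K'=K'(w)=m(s_2)-m$. By (6),
$$H-\ln2+\sum_ja_j\ln F_j(s_j)=\ln\Phi(s_1)+\ln\Phi(s_2)-D.$$
Substituting this, the values of $\mu_j$, and the first two relations of (3) into (8), we obtain
\begin{equation}
\Delta=Q(y_1,\beta_1)-D+X,\qquad X=Q(y,\beta)+\frac{ms}2\ln(yy_1)-\beta w-K.\tag{9}
\end{equation}

We record three auxiliary facts. First, $K(0)=K'(0)=0$, and (2) gives $1/2\le K''\le2/\pi$ on $[0,s]$. Hence
\begin{equation}
K\ge\frac{w^2}4,\qquad\frac w2\le K'\le\frac{2w}\pi,\qquad w(K'-\chi w)-K\le\Big(\frac3\pi-1\Big)w^2,\tag{10}
\end{equation}
where the last bound uses $wK'-K=\int_0^wtK''(t)\,dt$. Second, put $Y=y-1$. By Lemma 2,
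\begin{equation}
y\beta=mY+\gamma,\qquad\gamma:=m-\frac{\omega_2}{P_2}(m+K')\ge\chi mv-K'.\tag{11}
\end{equation}
Third, $a_1+a_2=1$ means that $y_1=y/(y+\tau^2Y)$. Therefore
\begin{equation}
y\ln(yy_1)\le y(yy_1-1)=y_1Y(Y+1-\tau^2).\tag{12}
\end{equation}

Next we show that
\begin{equation}
Q(y_1,\beta_1)\le\tfrac45D.\tag{13}
\end{equation}
The left side can be positive only if $\beta_1(1-y_1)>0$. Since $P_1\le\omega_1$ by Lemma 2, this means $P_1<a_1<\omega_1$. Then $1<y_1\le(1+\tau)/(1+\tau^2)<5/4$. Using $A(y_1)\ge(y_1-1)^2/(2y_1)$ and maximizing over $\mu$, we get $Q(y_1,\beta_1)\le y_1\beta_1^2/2$. Pinsker's inequality $D\ge2(a_1-P_1)^2$, together with $P_1\ge1/2$ and $m^2\le2/\pi$, gives $\beta_1^2\le4D/\pi$. As $5/(2\pi)<4/5$, this proves (13).

It is now enough to prove
\begin{equation}
\Delta\le-\delta w^2-D/5.\tag{14}
\end{equation}
Indeed, $\theta\ge\pi\tau/2$, so $0\le P_1-1/2\le1/2-\theta/\pi\le v/2$, and Pinsker's inequality completes the proof. There are four cases. In the first three we show that $X\le-\delta w^2$, which gives (14) by (13).

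{\it Case 1: $y\le1$ and $\beta\ge0$.} This is where the strict positivity of $\Psi$ is used. Put $\lambda=\beta/m\in[0,1)$ and $\nu=1-y+\lambda y$. Since $m(s_2)\ge m$, we have $a_2\le(1-\lambda)P_2$, and so $a_1\ge P_1\ge P_2$. Hence
$$\ln y_1\le y_1-1=\frac{a_2}{a_1}(1-y)\le(1-\lambda)(1-y).$$
It follows that $X\le U(y,\lambda)-\beta w-K$, where
$$U(y,\lambda)=-\frac\alpha2A(y)+\lambda(1-y)\Big(\mu m-\frac{ms}2\Big)-\frac{\lambda^2ym^2}2.$$
By (3), for every $y'>0$,
$$U(y',1)=\frac\alpha2\ln y'-\frac{y'r^2}2+\frac{\mu^2}2+\mu m\le L-\Psi.$$

For $\lambda>0$ take $y'=\lambda y/\nu$. Then $U(y,\lambda)-\lambda\nu U(y',1)=\frac\alpha2[\lambda\nu A(y')-A(y)]$. Put $t=(1-y)/y$ and $B(t)=(1+t)\ln(1+t)-t$. The last bracket equals $y[\lambda^2B(t/\lambda)-B(t)]$. It is nonpositive, because $B(0)=B'(0)=0$ and $B''$ decreases. Thus
$$U(y,\lambda)\le\lambda\nu(L-\Psi),$$
and this is also true for $\lambda=0$.

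By (11) and Lemma 2,
$$\lambda\le\nu=1-\frac{\omega_2}{P_2}\Big(1+\frac{K'}m\Big)\le v-\frac{\tau K'}m.$$
Hence $\beta w\ge\lambda\nu ms+\lambda s\tau K'$. Since $L=ms+K(s)$, we arrive at
$$X\le-\lambda\nu\Psi-\big[K+\lambda s\tau K'-\lambda\nu K(s)\big].$$
The bracket is nonnegative. Indeed, Taylor's formula at $w$ and (10) give
\begin{align*}
\lambda\nu K(s)&\le\lambda v\big(K+s\tau K'+s^2\tau^2/\pi\big)\\
&\le K+\lambda s\tau\big(vK'+\tau w/\pi\big)\le K+\lambda s\tau K'.
\end{align*}
Therefore
$$X\le-\max\{\lambda\nu\Psi,\ K-\lambda\nu K(s)\}\le-\frac{\Psi K}{\Psi+K(s)}\le-\delta w^2.$$

{\it Case 2: $y>1$.} Here $y_1<1$, so (12) gives $y\ln(yy_1)\le Y^2+2vY$. Also $yA(y)\ge Y^2/2$. Substituting (11) into (9), we obtain
$$yX\le-\frac{m(m-s)}2Y^2-\Big(\frac{\mu^2}4+\mu m\Big)Y^2-(\mu+m)\gamma Y-\gamma w-\frac{\gamma^2}2-K.$$
If $\gamma\ge0$, the terms after the first add up to at most $-w^2/4$.

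Suppose that $\gamma<0$. Then (10) and (11) give $2s/\pi>\chi m$, so $\mu>2s>m$. Hence $(\mu+m)^2\le\mu^2+4\mu m$, and the second and third terms add up to at most $\gamma^2$. Since $m>s$, we also have $|\gamma|\le K'-\chi w\le(4/\pi-1)w$. By (10), the terms after the first add up to at most
$$\frac{\gamma^2}2+|\gamma|w-K\le\Big[\frac12\Big(\frac4\pi-1\Big)^2+\frac3\pi-1\Big]w^2\le-\frac{w^2}{200}.$$
For either sign of $\gamma$ we get $X\le-\delta(Y^2+w^2)/(1+Y)\le-\delta w^2/2$.

{\it Case 3: $\tau^2\le y\le1$ and $\beta<0$.} Put $d=1-y$. Discarding negative terms gives
\begin{equation}
Q(y,\beta)-\beta w\le|\beta|(w-\mu d).\tag{15}
\end{equation}
By (12), $\ln(yy_1)\le0$. So $X\le-K$ if $\mu d\ge w$.

Suppose that $\mu d<w$. Then $d<v/2$. Since $y_1\ge1$, (12) gives $y\ln(yy_1)\le-d(v-d)$. By (4), $(m-s)v>2mw/\mu>2md$. As $2\chi>1/2$, (11) now gives
$$y|\beta|=md-\gamma\le md/2+(K'-\chi w).$$
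Both terms on the right are nonnegative. Also $w-\mu d$ is at most $s(v-d)$ and at most $yw$. Hence
$$yX\le\frac{md}2\,s(v-d)+yw(K'-\chi w)-\frac{ms}2\,d(v-d)-yK.$$
By (10), $X\le(3/\pi-1)w^2$.

{\it Case 4: $y<\tau^2$ and $\beta<0$.} Now $d=1-y>v$, so the right side of (15) is negative. Moreover $a_1<\omega_2\le1/2$, $y_1>1$ and $\beta_1\ge m(1-2a_1)$. We have
$$\ln(yy_1)\le yy_1-1=(y_1-1)\frac{\omega_2-a_1}{a_2}\le(y_1-1)(1-2a_1).$$
Therefore $\frac{ms}2\ln(yy_1)\le\mu\beta_1(y_1-1)\le-Q(y_1,\beta_1)$. By (9), $\Delta\le-K-D$, which gives (14). $\Box$

\medskip
We pass to the probabilistic part. Put $q=p-1$. Let $G$ be a $(q\times n)$-matrix of independent standard normal variables with columns $G_i$, and let $V(\sigma)=G\sigma$. Call $\sigma$ {\it $c$-stable} if
$$\sigma_i(G_i,V(\sigma))\ge cq\qquad\text{for all }i.$$
In Lemmas 4 and 5 we take $\alpha=q/n$, and $n$ is large. We write $\Omega_q\asymp\sqrt q\,(2\pi e/q)^{q/2}$ for the area of the unit sphere in $\mathbb R^q$. The sign $\asymp$ means equality up to bounded factors.

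{\bf Lemma 4.} {\it Let $b_1,\ldots,b_n$ be real numbers with mean at least $cq$. Then for every $\sigma$,}
$$\Pr\big(\sigma_i(G_i,V(\sigma))\ge b_i\text{ for all }i\big)\le Cn\,2^{-n}e^{n\Psi(\alpha,c)}.$$

{\bf Proof.} Condition on $V=V(\sigma)$, and let $|V|=nt$. The numbers $\sigma_i(G_i,V)/|V|$ are then distributed as $t+z_i-\bar z$, where the $z_i$ are independent standard normal and $\bar z$ is their mean. By Pr\'ekopa's theorem the conditional probability is log-concave in $(b_1,\ldots,b_n)$. It is also symmetric and decreasing, so we may assume that all $b_i=cq$.

The event now says that $z_i-\bar z\ge-b$ for all $i$, where $b=t-c\alpha/t$. Its probability is zero unless $b>0$. Let $u+m(u)=b$. The event is independent of $\bar z$, and together with $\bar z\ge m(u)$ it implies that all $z_i\ge-u$. Its probability is therefore at most
$$\frac{\Phi(u)^n}{\Phi(-\sqrt n\,m(u))}\le C\big(1+\sqrt n\,m(u)\big)e^{nW(b)}.$$
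Choose $b_0>0$ with $W(b_0)\le\Psi-\ln2$. By monotonicity, the values $b\le b_0$ contribute at most $C\sqrt n\,e^{nW(b_0)}$. For $b>b_0$ the number $m(u)$ is bounded. The density of $t$ is of order $\sqrt n\,t^{-1}(et^2/\alpha)^{q/2}e^{-nt^2/2}$. Denoting the bracket in (1) by $f$, we bound the remaining contribution by
$$Cn\int e^{nf(t)}dt\le Cn\,e^{(n-1)\max f}\int e^{f(t)}dt.\qquad\Box$$

\medskip
Let $\mathcal E_\sigma$ be the event
$$nr\le|V(\sigma)|\le nr+1,\qquad\sigma_i(G_i,V(\sigma))\ge\kappa|V(\sigma)|\quad\text{for all }i.$$
It implies that $\sigma$ is $c$-stable.

{\bf Lemma 5.} {\it Let $c>1$ and $\Psi(\alpha,c)>0$. Then $\Pr(\mathcal E_\sigma)\asymp n^{-1/2}2^{-n}e^{n\Psi}$. If $\sigma$ and $\sigma'$ agree in $a_1n$ coordinates, where $0<a_1<1$, then}
$$\Pr(\mathcal E_\sigma\cap\mathcal E_{\sigma'})\le C\Pr(\mathcal E_\sigma)^2\exp\big(n[\ln2-H-\delta(a_1-1/2)^2]\big).$$

{\bf Proof.} We compute the density of $V(\sigma)$, restricted to $\mathcal E_\sigma$, at a point of length $R\in[nr,nr+1]$. The components of the vectors $\sigma_iG_i$ orthogonal to this point contribute $(2\pi n)^{-(q-1)/2}$. For the parallel components we use $\varphi(t)=e^{-\mu t+\mu^2/2}\varphi(t-\mu)$. They contribute $e^{-\mu R+n\mu^2/2}\Phi(s)^n$ times the density at $R$ of a sum of $n$ independent $N(\mu,1)$ variables conditioned to exceed $\kappa$.

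This last density is log-concave, with mean $n(\mu+m)=nr$ and variance of order $n$. So it is of order $n^{-1/2}$ on $[nr,nr+1]$. Thus
\begin{equation}
\Pr(\mathcal E_\sigma)\asymp\Omega_q(nr)^{q-1}(2\pi n)^{-(q-1)/2}n^{-1/2}e^{n\Lambda}\asymp n^{-1/2}2^{-n}e^{n\Psi}.\tag{16}
\end{equation}

For the pair, let $R,R'$ be the lengths of $V=V(\sigma)$ and $V'=V(\sigma')$, and let $\theta$ be the angle between them. Replacing $\sigma'$ by $-\sigma'$ exchanges $\theta$ with $\pi-\theta$ and $a_1$ with $a_2$. So it is enough to bound the contribution of $\theta\le\pi/2$.

Divide the neurons into the block $j=1$, where $\sigma$ and $\sigma'$ agree, and the block $j=2$, where they differ. Let $n_j=a_jn$. The sums of the $\sigma_iG_i$ over the two blocks are the independent vectors $V_1=(V+V')/2$ and $V_2=(V-V')/2$. In the plane of $V$ and $V'$ take the two axes along $V/R\pm V'/R'$. The stability conditions for a vector $\sigma_iG_i$ of block $j$ then become
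\begin{equation}
\sqrt{\omega_j}\,z-\sqrt{1-\omega_j}\,|z'|\ge\kappa,\tag{17}
\end{equation}
where $z$ is its coordinate along the $j$th axis and $z'$ is its coordinate along the other. The $j$th coordinate of $V_j$ is $\bar R\sqrt{\omega_j}$, with $\bar R=(R+R')/2$. Summing (17) over block 2 shows that $\bar R\omega_2\ge\kappa$. So only angles $\theta\ge\theta_n:=\sqrt{\kappa/(nr+1)}$ contribute.

Let $\rho_j$ be the density of the sum of $n_j$ standard normal vectors in the plane, restricted to the event that all of them satisfy (17), and evaluated at $V_j$. We have $dV_1dV_2=2^{-q}dVdV'$ and $\sin\theta=2\sqrt{\omega_1\omega_2}$. In polar coordinates the contribution of $\theta\le\pi/2$ therefore equals
\begin{equation}
\frac{\Omega_q\Omega_{q-1}}{4(2\pi n)^{q-2}}\iiint(RR')^{q-1}(y_1y_2)^{q/2-1}\rho_1\rho_2\,dR\,dR'\,d\theta.\tag{18}
\end{equation}

To bound $\rho_j$, shift the mean of $z$ to $\mu_j/\sqrt{\omega_j}$. Condition (17) then has probability $F_j(\mu_j-\kappa)$, and the conditioned vector has density at most $1/F_j(\mu_j-\kappa)$. We use the following result of [11]: a sum of $k$ independent vectors in the plane with densities at most $M_0$ has density at most $CM_0/k$, where $C$ is absolute. Together with (7), it gives
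$$\rho_j\le\frac C{n_j}\exp\Big(-\mu_j\bar R+\frac{n\mu_j^2}{2y_j}+(n_j-1)\ell_j\Big).$$
By Lemma 2, $\mu_j=y_jr-m(s_j)\omega_j/P_j\ge-2$ and $P_j\ge\theta/\pi$. Also $F_j(s_j)\ge P_j/2$. Hence $-\mu_j\bar R\le-\mu_jnr+2$ and $-\ell_j\le C/\theta$.

Now divide (18) by the square of (16). Using $\Omega_{q-1}/\Omega_q\asymp\sqrt n$, $n_1n_2y_1y_2=n^2\omega_1\omega_2$ and (8), we find that the ratio is at most
$$C\sqrt n\,e^{n(\ln2-H)}\int_{\theta_n}^{\pi/2}e^{n\Delta+C/\theta}\,d\theta.$$
The term $C/\theta$ is bounded for $\theta\ge\pi/4$, and it is $O(\sqrt n)$ on the whole range. Lemma 3 and a Gaussian integral complete the proof. $\Box$

\medskip
Lemma 5 will produce stable configurations with probability bounded away from zero. As in [7], we raise this probability by using the symmetry among the neurons. The next lemma does so by the hypercontractive method of Talagrand in its semigroup form [12]. One extra estimate is needed because the connections are quadratic in $G$.

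{\bf Lemma 6.} {\it Let $q\asymp n$. Let $\mathcal F$ be a nonempty family of nonempty sets of configurations, invariant under permutations of the neurons. Then
$$\Gamma(G)=\max_{\mathcal A\in\mathcal F}\ \min_{\sigma\in\mathcal A}\ \min_i\ \sigma_i(G_i,G\sigma)/q$$
has variance at most $C/\ln n$.}

{\bf Proof.} The polynomials $(G_i,G\xi)$, where $\xi\in\{\pm1\}^n$ and $\xi_i=1$, are all different. So near almost every $G$ the locally Lipschitz function $q\Gamma$ coincides with exactly one of them, say $(G_I,G\xi)$. If ${\bf e}_i$ are the coordinate vectors of $\mathbb R^n$, then
$$q\nabla\Gamma=G\xi\,{\bf e}_I^T+G{\bf e}_I\xi^T.$$
Write $G=e^{-t}G'+\sqrt{1-e^{-2t}}\,G''$, where $G'$ and $G''$ are independent copies of $G$. Let $\E'$ be expectation given $G'$. We denote the Hilbert--Schmidt norm by $|\cdot|$ and the operator norm by $\|\cdot\|$; recall that $\E\|G\|^4\le Cn^2$. The variance formula for the Ornstein--Uhlenbeck semigroup is
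\begin{equation}
\operatorname{Var}\Gamma=2\int_0^\infty e^{-2t}\,\E|\E'\nabla\Gamma(G)|^2dt.\tag{19}
\end{equation}
Nelson's inequality states that $\E(\E'f)^2\le(\E|f|^k)^{2/k}$ for $k=1+e^{-2t}$. If $f(G)\ge0$ is invariant under permutations of the columns, then $\E f^k1_{I=i}=\E f^k/n$. Hence
\begin{equation}
\sum_i\E(\E'f1_{I=i})^2\le n^{-\tanh t}\,\E f^2.\tag{20}
\end{equation}

With $f=\|G\|$, this gives $\E|\E'G\xi{\bf e}_I^T|^2\le Cn^{2-\tanh t}$. In the other term of the gradient we split $G$ into its two parts. For the first part,
$$|G'\,\E'{\bf e}_I\xi^T|^2\le n\|G'\|^2\sum_i(\E'1_{I=i})^2.$$
The sum is at most $1$. So the Cauchy--Schwarz inequality and (20) with $f=1$ bound the expectation by $Cn^{2-(\tanh t)/2}$.

For the second part, fix $G'$ and a $(q\times n)$-matrix ${\bf M}$ with $|{\bf M}|=1$. The scalar product of ${\bf M}$ with $G''{\bf e}_I\xi^T$ is at most $\sqrt n\max_i|{\bf M}^TG''_i|$. Each $|{\bf M}^TG''_i|$ is a $1$-Lipschitz function of a Gaussian vector, with mean at most $1$. The maximum therefore has mean at most $C\sqrt{\ln n}$. By duality $|\E'G''{\bf e}_I\xi^T|^2\le Cn\ln n$.

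Altogether $\E|\E'\nabla\Gamma|^2\le C(n^{-(\tanh t)/2}+n^{-1}\ln n)$, and (19) gives the result. $\Box$

\medskip
{\bf Proof of the Theorem.} In view of Lemma 1, it remains to prove (a), (b) and (c). Choose an orthonormal basis of $\mathbb R^p$ whose first vector is $(1,\ldots,1)/\sqrt p$. In it the columns of ${\bf S}$ are
$$S_i=(u_i,\ xG_i),\qquad u_i=\sqrt p+x\zeta_i,$$
where $\zeta\in\mathbb R^n$ is a standard normal vector independent of $G$. Put $T(\sigma)=\sum_i\sigma_iu_i$. Then $\sigma$ is a fixed point if and only if
\begin{equation}
\sigma_iu_iT(\sigma)+x^2\sigma_i(G_i,V(\sigma))\ge|S_i|^2\qquad\text{for all }i.\tag{21}
\end{equation}
Fix a small $\eta>0$. With probability tending to one,
\begin{equation}
\|G\|\le C\sqrt n,\quad|\zeta|\le2\sqrt n,\quad\frac12\le\frac{u_i}{\sqrt p}\le2,\quad\Big|\frac{|S_i|^2}{x^2cp}-1\Big|\le\eta\tag{22}
\end{equation}
for all $i$.

(a) Assume (22). For $\sigma=\pm\eps$ the first term in (21) is at least $pn/4$, and the other terms are $O(n^{3/2})$. So $\pm\eps$ are fixed points.

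Let $\sigma$ be spurious. Changing its sign if necessary, assume that $T=T(\sigma)\ge0$. Let $k\ge1$ be the number of its negative coordinates. Summing (21) over these coordinates gives $k\sqrt p\,T/2\le x^2\|G\|^2\sqrt{kn}$, so $T\le Cn/\sqrt k$. On the other hand,
$$T=\sqrt p\,(\sigma,\eps\,)+x(\zeta,\sigma),\qquad|(\zeta,\sigma)|\le2n.$$
Hence $|(\sigma,\eps\,)|\le C\sqrt n$. In particular $k\ge n/3$, and so $|T|\le C\sqrt n$.

(b) Condition on $\zeta$, and take a configuration with $|T(\sigma)|\le C\sqrt n$. If (22) holds and $\sigma$ is a fixed point, then for all $i$,
$$\sigma_i(G_i,V(\sigma))\ge b_i:=(1-\eta)cp-x^{-2}\sigma_iu_iT(\sigma).$$
The numbers $b_i$ do not depend on $G$. Their mean is $(1-\eta)cp-T(\sigma)^2/(nx^2)$, which exceeds $(1-2\eta)cq$ for large $n$. By (a) and Lemma 4, the expectation of $N$ on the event (22) is at most
$$Cn\exp\big(n\Psi(q/n,(1-2\eta)c)\big).$$
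The function $\Psi$ is continuous and $\eta$ is arbitrary. So Markov's inequality proves (b), and also the upper bound in (c).

(c) Choose $c<c''<c'$ with $\Psi(\alpha,c')>0$, and define the events $\mathcal E_\sigma$ with the parameters $(q/n,c')$. Let $\mathcal B$ be the class of configurations with exactly $\lfloor n/2\rfloor$ negative coordinates. Let $\mathcal A_0$ be the set of $\sigma\in\mathcal B$ for which $\mathcal E_\sigma$ occurs. By Lemma 5,
$$N_0:=\E|\mathcal A_0|\asymp n^{-1}e^{n\Psi(q/n,c')}.$$

A given $\sigma\in\mathcal B$ has $\binom{\lfloor n/2\rfloor}k\binom{\lceil n/2\rceil}k$ elements of $\mathcal B$ at Hamming distance $a_2n=2k$. This number is always at most $e^{nH}$. For $1/4\le a_2\le3/4$ it is at most $Cn^{-1}e^{nH}$, by Stirling's formula and the concavity of entropy. Also $|\mathcal B|\asymp2^n/\sqrt n$. We sum the pair estimate of Lemma 5, noting that the pairs $\sigma'=\pm\sigma$ contribute at most $2N_0$. This gives
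$$\E|\mathcal A_0|^2\le CN_0^2,\qquad\E\sum_{\sigma,\sigma'\in\mathcal A_0}\frac{|(\sigma,\sigma')|}n\le\frac{CN_0^2}{\sqrt n}.$$

Let $\mathcal F$ be the family of all sets $\mathcal A\subset\mathcal B$ such that
\begin{equation}
|\mathcal A|\ge\frac{N_0}2,\qquad\frac1{|\mathcal A|^2}\sum_{\sigma,\sigma'\in\mathcal A}\frac{|(\sigma,\sigma')|}n\le n^{-1/4}.\tag{23}
\end{equation}
By the Paley--Zygmund and Markov inequalities, $\Pr(\mathcal A_0\in\mathcal F)\ge\delta$. So the function $\Gamma$ of Lemma 6 satisfies $\Pr(\Gamma\ge c')\ge\delta$. Its variance tends to zero, and therefore $\Pr(\Gamma\ge c'')\to1$. In other words, with probability tending to one there is a set $\mathcal A$ that satisfies (23) and consists of $c''$-stable configurations. We choose it as a function of $G$ alone.

Condition on $G$. For $\sigma\in\mathcal A$, the variable $T(\sigma)/\sqrt p$ is normal with mean $0$ or $1$ and variance $x^2n/p$. Hence the event $|T(\sigma)|\le\eta\sqrt p$ has probability at least some $\delta_\eta>0$. Two such normal variables have correlation $(\sigma,\sigma')/n$. By the Hermite expansion, the indicators of the two events have covariance at most $|(\sigma,\sigma')|/n$. By (23) and Chebyshev's inequality, with probability tending to one the event occurs for at least $\delta_\eta|\mathcal A|/2$ elements of $\mathcal A$.

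Under (22), for each such element the left side of (21) is at least $x^2c''q-2\eta p$, and the right side is at most $(1+\eta)x^2cp$. If $\eta$ is small enough, all these elements are spurious fixed points. Thus $N\ge\delta_\eta N_0/4$ with probability tending to one. Letting $c'$ decrease to $c$ completes the proof. $\Box$

\medskip
For a fixed ratio $\alpha$, the inverse function of $\alpha_c$ gives the critical distortion. It is the counterpart of the first transformation point in [1]. There the standard loses its stability at that point. Here it stays stable, and an exponentially large family of fixed points almost orthogonal to it appears. The Theorem does not cover $\alpha=\alpha_c$ or $p=o(n)$. The proof also uses the rotational invariance of the Gaussian law, and we make no claim about other distortions, such as random changes of sign.

The result has two readings outside neural networks. As an Ising model, our network is a ferromagnet on the complete graph whose couplings are all $p(1+o(1))$. The Theorem says exactly when this vanishing relative disorder creates metastable states. In factor analysis, the fixed points are the local maxima of $|{\bf S}\sigma|$, at which the sign-changing procedure of the centroid method stops. For data with one common factor and equal loadings, as in ${\bf S}$, the Theorem gives the number of observations beyond which this procedure finds the factor from every starting point.

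\vskip 4mm
\begingroup\small\parindent=0pt\parskip=2pt
[1] L.B.Litinsky. Highly symmetric neural networks of Hopfield type (exact results). arXiv:cond-mat/9804165 (1998); Fixed points of Hopfield type neural networks. arXiv:cond-mat/9901251 (1999)

[2] J.F.Fontanari. Generalization in a Hopfield network. J. Phys. France {\bf 51}, 2421 (1990)

[3] E.Agliari, F.Alemanno, A.Barra, G.De Marzo. The emergence of a concept in shallow neural networks. Neural Networks {\bf 148}, 232 (2022)

[4] H.McAlister, A.Robins, L.Szymanski. Prototype analysis in Hopfield networks with Hebbian learning. arXiv:2407.03342 (2024)

[5] E.Gardner. Structure of metastable states in the Hopfield model. J. Phys. A {\bf 19}, L1047 (1986)

[6] A.Treves, D.J.Amit. Metastable states in asymmetrically diluted Hopfield networks. J. Phys. A {\bf 21}, 3155 (1988)

[7] D.Minzer, A.Sah, M.Sawhney. On perfectly friendly bisections of random graphs. Ann. Probab. {\bf 52} (2024)

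[8] Y.Dandi, D.Gamarnik, L.Zdeborov\'a. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. arXiv:2305.03591 (2023)

[9] M.R.Sampford. Some inequalities on Mill's ratio and related functions. Ann. Math. Statist. {\bf 24}, 130 (1953)

[10] D.B.Owen. Tables for computing bivariate normal probabilities. Ann. Math. Statist. {\bf 27}, 1075 (1956)

[11] S.G.Bobkov, G.P.Chistyakov. Bounds on the maximum of the density for sums of independent random variables. J. Math. Sci. {\bf 199}, 100 (2014)

[12] M.Talagrand. On Russo's approximate zero-one law. Ann. Probab. {\bf 22}, 1576 (1994); S.Chatterjee. Superconcentration and Related Topics. Springer (2014)

\endgroup
\end{document}
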